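# Online learning of departure times for adaptively chosen routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each of $T$ rounds a dispatcher tells a driver when to leave, but someone else picks the route, possibly after looking at the data. The network has $m$ edges with unknown travel-time distributions on $[0,1]$, and routes have at most $n$ edges. We ask how much squared waiting time is lost in learning the departure times. The known bound, for the sum of empirical edge means, has order $mn\ln T$, and we show that it is tight for that rule. We give a simple rule that loses at most $\frac{1+\sqrt n}{8}\,m\ln T+O(mn)$. No rule can improve the order $m\sqrt n\ln T$, or even the constant $1/8$.

*Keywords:* On-time arrival; Departure time; Online learning; Selection bias; Minimax regret

## 1. Introduction

Arriving on time takes two decisions: a route and a departure time. Jiang, Samaranayake and Zhao [8] showed how to learn both with logarithmic regret. The two decisions need not belong to the same party, however. A platform may set the departure time while a driver or a navigation service sets the route. This paper determines the cost of learning the departure time in that situation.

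**Problem formulation:** Let $G$ be a directed graph with $m$ edges, where parallel edges are allowed. A route is a simple path with at most $n\le m$ edges. The travel time of edge $e$ in round $t$ is $X_{e,t}\in[0,1]$. These variables are independent, and their unknown law depends only on $e$. Write $\mu_e$ for the mean and $\sigma_e^2$ for the variance, and put $\sigma^2=\max_e\sigma_e^2\le 1/4$. For a function $f$ on edges, let $f(\mathcal P)=\sum_{e\in\mathcal P}f_e$.

In round $t$, a *router* announces a route $\mathcal P_t$. The *dispatcher* then chooses a departure time $-D_t$, aiming at arrival at time $0$. Finally the times $X_{e,t}$, $e\in\mathcal P_t$, are revealed to both. The router may use the whole past, together with any private information that is independent of the current and future travel times.

The expected waiting penalty splits as

$$
\mathbb E\sum_{t=1}^T\big(X_t(\mathcal P_t)-D_t\big)^2=\mathbb E\sum_{t=1}^T\sum_{e\in\mathcal P_t}\sigma_e^2+S(T),
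\qquad S(T):=\mathbb E\sum_{t=1}^T\big(D_t-\mu(\mathcal P_t)\big)^2. \tag{1}
$$

**The known-model case:** A dispatcher who knows the means takes $D_t=\mu(\mathcal P_t)$ and pays only the first term of (1). We therefore call $S(T)$ the *departure regret*.

**The online learning problem:** Let $S_G^*(T)$ be the infimum over dispatchers of the supremum of $S(T)$ over routers and travel-time laws. The natural candidate is the *plug-in rule* of [8], which adds up the empirical means along $\mathcal P_t$. After initialization its departure regret is at most $mn\ln T$ [8, Lemma 3.12], by an argument that applies to any router. For routes that do not depend on the data, the factor $n$ disappears. Is that factor an artifact of the proof, a defect of the rule, or the true price of adaptive routing?

**Contributions:** The factor is real for the plug-in rule, but the true price is its square root. Let $G_{n,K}$ be the chain of $n$ *stages*, each consisting of $K$ parallel edges, so that $m=nK$.

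(i) On every network and against every router, an algorithm using $O(n)$ operations per round has $S(T)\le\frac{1+\sqrt n}{8}m\ln T+O(mn)$ (Theorem 3.2).

(ii) On $G_{n,K}$ the plug-in rule can suffer $\Omega(mn\ln T)$, even when every route is optimal (Proposition 3.3).

(iii) No dispatcher does asymptotically better than (i) on $G_{n,K}$ (Theorem 3.9). Thus

$$
S^*_{G_{n,K}}(T)=\Big(\frac18+o(1)\Big)\,m\sqrt n\,\ln T,
$$

where $T\to\infty$ first and then $\min(n,K)\to\infty$.

The algorithm can be attached to any route learner. For the learner of [8], it leaves the routes and constraint violations unchanged and improves the departure term of the regret. The routing terms are unaffected.

## 2. Related work

Nikolova et al. [10] studied the quadratic waiting penalty with known distributions. Zhou et al. [16] learned routes and departure times experimentally, over finite candidate sets. The closest work is [8], whose bound is the best we know for departure regret. Its recent successor [7] learns routes under a mean–standard deviation objective and has no departure decision.

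Predicting trip times is also an online linear regression problem [1,14]. There the optimal regret is of order $\ln T$ times the dimension times the squared scale of the responses [6]. Here the dimension can be of order $m$, and a trip time can have variance of order $n$, so this approach again leads to $mn\ln T$. Our algorithm combines the edge observations with a gradient step on the trip total. The analysis of that step follows the squared-distance argument of Cesa-Bianchi et al. [3].

Selection bias is the subject of adaptive data analysis. The router in Proposition 3.3 is a network version of the error-aligning analyst of Dwork et al. [4]. Square-root losses appear in [11,15], where a fixed data set is hidden from the analyst and protected by noisy answers. Our dispatcher can hide nothing. She relies instead on the fact that every query brings a new observation. Khamaru et al. [9] study inference after adaptive data collection, rather than cumulative error on adaptively chosen targets.

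The lower bound borrows two classical devices. One is Skorokhod's embedding of a two-point law by a stopped martingale [13]. The other is the feedback code of Schalkwijk and Kailath [12], which repeatedly magnifies the part of a message that the receiver has not yet learned. We use them to select routes whose bias is large but cannot be inferred from the selection.

## 3. Our algorithm and analysis

### 3.1. Algorithm

Algorithm 1 moves each estimate toward its own observation at about half the rate of an empirical mean. It also gives every edge of the route a share of the lateness of the whole trip.

> **Algorithm 1**
>
> Set $\widehat\mu_e\leftarrow1/2$ and $w_e\leftarrow\sqrt n$ for every edge $e$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Receive $\mathcal P_t$ and set $D_t\leftarrow\widehat\mu(\mathcal P_t)$.
> 2. Observe the travel times and the lateness $\ell_t\leftarrow X_t(\mathcal P_t)-D_t$.
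> 3. Set $h_t\leftarrow\sum_{e\in\mathcal P_t}1/w_e$ and $\gamma_t\leftarrow(1+h_t/\sqrt n)/(2\sqrt n)$.
> 4. For each $e\in\mathcal P_t$, set
> $$\widehat\mu_e\leftarrow\widehat\mu_e+\Big(1-\sqrt{\tfrac{w_e}{w_e+1}}\Big)(X_{e,t}-\widehat\mu_e)+\frac{\gamma_t\ell_t}{\sqrt{w_e(w_e+1)}},$$
> and then $w_e\leftarrow w_e+1$.

The algorithm needs neither $T$ nor the variances. The announced value of $D_t$ may be projected onto $[0,n]$, with the updates unchanged. This can only reduce the regret.

### 3.2. The regret of Algorithm 1

Let $\Phi_t=\sum_e w_e(\widehat\mu_e-\mu_e)^2$ after round $t$, and let $Z_t=D_t-\mu(\mathcal P_t)$. Write $\mathbb E_t$ for expectation given the past and $\mathcal P_t$.

**Lemma 3.1.** *In every round,*

$$
Z_t^2\le\sqrt n\,\big(\Phi_{t-1}-\mathbb E_t\Phi_t\big)+\sigma^2\Big(\frac{1+\sqrt n}{2}h_t+\frac54h_t^2\Big).
$$

**Proof.** We drop the index $t$. For $e\in\mathcal P$ put

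$$
y_e=\sqrt{w_e}\,(\widehat\mu_e-\mu_e),\qquad u_e=w_e^{-1/2},\qquad \lambda_e=\sqrt{w_e+1}-\sqrt{w_e},\qquad \xi_e=X_e-\mu_e.
$$

Then $Z=\sum u_ey_e$, $h=\sum u_e^2$, $0\le\lambda_e\le u_e/2$ and $\ell=\xi(\mathcal P)-Z$. Step 4 replaces $y_e$ by

$$
(y_e-\gamma Zu_e)+\big(\lambda_e\xi_e+\gamma u_e\,\xi(\mathcal P)\big).
$$

The second bracket has mean zero, and the $\xi_e$ are independent. Squaring and summing gives

$$
\mathbb E_t\Phi_t\le\Phi_{t-1}-(2\gamma-\gamma^2h)Z^2+\sigma^2h\Big(\frac14+\gamma+\gamma^2n\Big). \tag{2}
$$

Put $x=h/\sqrt n$. Since all weights are at least $\sqrt n$, we have $0\le x\le1$. Hence

$$
2\gamma-\gamma^2h=\frac{1+x-x(1+x)^2/4}{\sqrt n}\ge\frac1{\sqrt n},
\qquad
\frac14+\gamma+\gamma^2n\le\frac{1+\sqrt n}{2\sqrt n}+\frac54x.
$$

Substitute these into (2) and multiply by $\sqrt n$. □

**Theorem 3.2.** *For every network, router and horizon, Algorithm 1 satisfies*

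$$
S(T)\le\frac{1+\sqrt n}{2}\,\sigma^2m\ln\Big(1+\frac{\sqrt n\,T}{m}\Big)+\frac98mn.
$$

**Proof.** On successive uses an edge has weights $\sqrt n,\sqrt n+1,\dots$, and there are at most $nT$ uses in all. Concavity of the logarithm gives

$$
\sum_th_t\le\frac m{\sqrt n}+m\ln\Big(1+\frac{\sqrt n\,T}m\Big).
$$

The Cauchy–Schwarz inequality gives

$$
\sum_th_t^2\le nm\sum_{k\ge0}(\sqrt n+k)^{-2}\le2m\sqrt n.
$$

Now sum Lemma 3.1 over $t$, using $\Phi_0\le m\sqrt n/4$ and $\Phi_T\ge0$. Since $\sigma^2\le1/4$, the terms without a logarithm total at most $mn/4+m/4+5m\sqrt n/8\le9mn/8$. □

### 3.3. The regret of the plug-in rule

We let the plug-in rule use $1/2$ for an edge that has not been observed.

**Proposition 3.3.**

*(a) If the routes are independent of the travel times, the plug-in rule has $S(T)\le\sigma^2m(1+\ln T)+mn/4$.*

*(b) Let $T\ge K\ge2$, and let all travel times on $G_{n,K}$ be fair coin flips. There is a router, using only empirical means, against which the plug-in rule has $S(T)\ge\frac{mn}{24}\ln\lfloor T/K\rfloor$.*

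**Proof.** (a) Given the routes, the edge errors are independent. Their variances sum to at most $m\sigma^2\sum_{k\le T}1/k$. A route with $k$ new edges has squared bias at most $k^2/4\le nk/4$, and each edge is new only once.

(b) The router works in sweeps of $K$ rounds. At the start of a sweep it ranks the edges of each stage by empirical mean. In round $k$ of the sweep it uses the edge of rank $k$ in every stage.

After $N\ge1$ sweeps, let $z_1,\dots,z_K$ be the errors in one stage, with order statistics $z_{(k)}$. By Jensen's inequality the next sweep costs at least $n^2\sum_k(\mathbb Ez_{(k)})^2$. We have

$$
\sum_k(2k-K-1)z_{(k)}=\sum_{i<j}|z_i-z_j|,\qquad\sum_k(2k-K-1)^2=\frac{K(K^2-1)}3.
$$

Taking expectations and applying Cauchy–Schwarz,

$$
\sum_k(\mathbb Ez_{(k)})^2\ge\frac{3K(K-1)}{4(K+1)}\big(\mathbb E|z_1-z_2|\big)^2\ge\frac K4\big(\mathbb E|z_1-z_2|\big)^2.
$$

The variable $Y=z_1-z_2$ is an average of $2N$ independent signs, so $\mathbb EY^2=1/(2N)$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge1/(6N)$. The sweep thus costs at least $mn/(24N)$. Sum over $N<\lfloor T/K\rfloor$. □

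Display (12) of [8] omits the cross terms between edge errors, although the final estimate there allows for them. Part (b) shows that they can dominate.

### 3.4. A hard router

The router below uses private samples to select a route on which every edge differs from a public estimate by the same secret amount. Its selections reveal nothing about that amount. The trips do reveal it, and the router keeps magnifying what remains hidden. This consumes private samples and so reduces the uncertainty available for later secrets. The parameters are set so that about one private sample is used per public one.

**Parameters.** We choose a large integer $L$, then $n$ large in terms of $L$, then an integer $N_0$ large in terms of both. Until the proof of Theorem 3.9 the network is $G_{n,K}$ with $K=L^5$. Constants in $O(\cdot)$ are absolute, and $C$ denotes constants depending only on $L$.

**Prior.** Draw the means independently from $\mathrm{Beta}(N_0/2,N_0/2)$, and let travel times be Bernoulli. Between rounds, the router may draw private samples of any edge.

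The *count* $k_e$ is $N_0$ plus the number of public and private samples of $e$ so far. Let $M_e$ be the posterior mean of $\mu_e$ given the router's history. The posterior is a product of Beta laws. Given that history, the next sample $X$ of $e$ is therefore Bernoulli$(M_e)$, and it changes $M_e$ by $(X-M_e)/(k_e+1)$. Samples taken in the same round are conditionally independent.

**Phases.** A phase starts with all counts equal to some $N\ge N_0$ and ends with all counts equal to $N'=N+\lfloor N/L\rfloor$. It consists of $B$ *epochs*, followed by private sampling that raises every count to $N'$. An epoch consists of $J$ *blocks* of $r$ rounds, and the route is constant within a block. We take

$$
J=L^2,\qquad r=\Big\lfloor\frac N{L\sqrt n}\Big\rfloor,\qquad B=\Big\lfloor(1-L^{-1/3})\frac{K\sqrt n}{2L^2}\Big\rfloor,\qquad c=\frac1{\sqrt{4N\sqrt n}}.
$$

With $R=Jr$, these choices give

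$$
R\le\frac{LN}{\sqrt n},\qquad\frac R{4N^2}\le Lc^2,\qquad4nRc^2\le L,\qquad4N^2c^2=\frac N{\sqrt n}. \tag{3}
$$

If an edge with $k_e=N'$ or $|M_e-\frac12|>\frac1L$ is about to be sampled during an epoch, the router *aborts*. It then goes directly to the final private sampling of the phase.

**Truncated process.** It is convenient to analyze a version of the epochs that never aborts. Let $[x]$ be the projection of $x$ onto $[\frac12-\frac1L,\frac12+\frac1L]$. In the *truncated process*, a sample $X$ of $e$ is Bernoulli$([M_e])$ and changes $M_e$ by

$$
g_e\,(X-[M_e]),\qquad g_e=1/\min(k_e+1,N').
$$

Each increment has conditional mean zero and size at most $1/N$. Its conditional variance lies between $(1-O(1/L))/(4N^2)$ and $1/(4N^2)$.

The true and truncated processes can be coupled to agree until an abort. Let $A$ be the event that the abort condition occurs. Everything from here through Lemma 3.7 is defined and computed in the truncated process. The true router follows the same rules until it aborts.

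**Tests.** A test of an edge $e$ has parameters $p\in(0,1]$ and $x\in\mathbb R$. The router samples $e$ privately until the displacement $\Delta$ of $M_e$ is within $1/N$ of $-px$ or of $(1-p)x$. The displacement stays between these two points. The test then *passes* with probability $p+\Delta/x$, read as $p$ if $x=0$. Let $\zeta$ be the indicator of passing and $\tau$ the number of samples used.

**Lemma 3.4.** *Given the router's history before a test, $P[\zeta=1]=p$, and*

$$
\mathbb E\Delta^2\le p(1-p)x^2,\qquad\mathbb E\big(\Delta-x(\zeta-p)\big)^2\le|x|/N,
$$
$$
\mathbb E\tau\le(1+O(1/L))\,4N^2\,\mathbb E\Delta^2,\qquad\mathbb E\tau^6=O\big((1+N^2x^2)^6\big).
$$

**Proof.** The case $x=0$ is trivial. Otherwise, the displacement is a bounded martingale whose increments have variance bounded below. Optional stopping gives $\mathbb E\Delta=0$, hence $P[\zeta=1]=p$. It also gives the bound on $\mathbb E\tau$.

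The variable $x(\zeta-p)$ takes the two endpoint values and has conditional mean $\Delta$. Jensen's inequality bounds $\mathbb E\Delta^2$. The conditional variance of $x(\zeta-p)$ is the product of the distances from $\Delta$ to the endpoints, which is at most $|x|/N$.

From any intermediate state, the expected number of further samples is $O(N^2x^2)$. Repeated use of Markov's inequality gives a geometric tail on the scale $1+N^2x^2$, and hence the last bound. □

**Epochs.** Within an epoch, expectations are conditional on the router's history before the epoch. The router first lists, in each stage, the $L^4$ edges with the smallest counts. It then draws a secret $W$ uniformly from $[-\sqrt3,\sqrt3]$.

Call the test outcomes and the travel times of the epoch its *record*. The record excludes the private samples and their number. Let $\mathcal F_j$ be generated by the record up to the end of block $j$, with $\mathcal F_0$ trivial. Define recursively

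$$
Q_j=\mathbb E\big(W-\mathbb E[W\mid\mathcal F_j]\big)^2,\qquad
a_j=c\,\frac{W-\mathbb E[W\mid\mathcal F_{j-1}]}{\sqrt{Q_{j-1}}},\qquad
p_j=\sqrt{\frac{Q_j}{Q_{j-1}}},
$$

and put $p_0=0$. Here $Q_0=1$, and $Q_j>0$ because $\mathcal F_j$ is finite. Note that

$$
\mathbb Ea_j^2=c^2,\qquad a_j=\mathbb E[a_j\mid\mathcal F_j]+p_ja_{j+1}. \tag{4}
$$

Before block $j$, the router chooses the edge of each stage as follows.

1. If $j>1$, test the current edge with $(p,x)=(p_{j-1},a_j)$. Keep it if it passes.
2. If $j=1$ or that test fails, go through the listed edges not yet touched in this epoch. Test each with $(p,x)=\big(1/L,\ a_j/(1-1/L)\big)$ and take the first that passes. After $L^2-1$ failures, take the next edge without a test.

Each block needs at most $L^2$ tests and $L^2$ new edges per stage, so the lists suffice.

Step 2 is reached with probability $1-p_{j-1}$ and then makes at most $L$ tests on average, whatever the value of $a_j$. By Lemma 3.4, the tests in one stage before block $j$ satisfy

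$$
\mathbb E\sum\Delta^2\le p_{j-1}(1-p_{j-1})c^2+\frac{(1-p_{j-1})c^2}{1-1/L}\le\frac{(1-p_{j-1}^2)\,c^2}{1-1/L}. \tag{5}
$$

### 3.5. The lower bound

Let $M_e^0$ and $M_{e,t}$ be the values of $M_e$ at the start of the epoch and just before round $t$. Suppose round $t$ lies in block $j$, and $e\in\mathcal P_t$ joined the route in block $i$. Define

$$
\widehat M_{e,t}=M_e^0+\sum_{s=i}^{j-1}\mathbb E[a_s\mid\mathcal F_s]+\frac1N\sum_{t'}\big(X_{e,t'}-[M_e^0]\big),
$$

where $t'$ ranges over the earlier rounds of the epoch that used $e$. This is a function of the record before round $t$. We first show that it misses $M_{e,t}$ by nearly the same amount on every edge of the route.

**Lemma 3.5.** *Write $M_{e,t}=\widehat M_{e,t}+a_j+\eta_{e,t}$. For each round and stage, the edge $e$ in use satisfies $\mathbb E\eta_{e,t}^2\le4c^2/L$.*

**Proof.** A passed test moves $M_e$ by $(1-p)x$, up to the error in Lemma 3.4. Suppose $e$ was tested on entry. By (4), these nominal moves sum to

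$$
a_i+\sum_{s=i}^{j-1}(1-p_s)a_{s+1}=a_j+\sum_{s=i}^{j-1}\mathbb E[a_s\mid\mathcal F_s].
$$

So $\eta_{e,t}$ is the sum of four terms, and we bound the root mean square of each.

*Test errors.* The stage has at most $L^4$ tests, each with $\mathbb E|x|\le2c$. The sum of all their absolute errors has root mean square at most $L^4\sqrt{2c/N}$. This is at most $c/L$, since $cN\to\infty$ with $N$.

*Entry without a test.* This adds $-a_i$ when it occurs. Summing over blocks, its mean square is at most $L^2(1-1/L)^{L^2-1}c^2\le c^2/L^2$.

*The term $\sum_{t'}(g_e-1/N)(X_{e,t'}-[M_{e,t'}])$.* For each fixed edge this is a martingale, and $|g_e-1/N|\le1/(LN)$. Summed over all edges of the stage, its mean square is at most $R/(4L^2N^2)\le c^2/L$.

*The term $\frac1N\sum_{t'}([M_e^0]-[M_{e,t'}])$.* By (3) and (5), all increments in the stage have total variance at most $Lc^2+2Jc^2\le4L^2c^2$. This bounds the mean square of $M_{e,t'}-M_e^0$ for the edge used in any given round $t'$. The term therefore has root mean square at most $2LcR/N\le2L^2c/\sqrt n\le c/L$.

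The triangle inequality gives a total of at most $c/\sqrt L+3c/L\le2c/\sqrt L$. □

Next we bound how fast the secret leaks.

**Lemma 3.6.** *We have $\sum_{j=1}^J(1-p_j^2)\le L+O(\sqrt L)$, and $|a_j|\le c\exp(L)$ for all $j\le J$.*

**Proof.** Expand the mutual information $I(W;\mathcal F_J)$ by the chain rule, one item of the record at a time. The earlier items determine which test or edge comes next.

By Lemma 3.4, the conditional law of a test outcome does not depend on $W$. Tests therefore contribute nothing.

Given the router's history, a travel time is Bernoulli$([M_{e,t}])$. Compare it with Bernoulli$([\widehat M_{e,t}])$, which depends only on the earlier record. By convexity of relative entropy, the item contributes at most

$$
\mathbb E\,\mathrm{kl}\big([M_{e,t}],[\widehat M_{e,t}]\big)\le\frac{2\,\mathbb E(a_j+\eta_{e,t})^2}{1-4/L^2}\le2c^2\big(1+O(L^{-1/2})\big).
$$

There are $nR$ travel times, so (3) gives $2I(W;\mathcal F_J)\le L+O(\sqrt L)$.

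The differential entropy of $W$ is $\frac12\ln12$. Its conditional entropy given $\mathcal F_J$ is at most $\frac12+\frac12\ln(2\pi Q_J)$, the entropy of a Gaussian with variance $Q_J$. Hence

$$
\ln(1/Q_J)\le2I(W;\mathcal F_J)+1\le L+O(\sqrt L).
$$

To finish, use $\sum_j(1-p_j^2)\le\sum_j\ln(1/p_j^2)=\ln(1/Q_J)$ and $|a_j|\le2\sqrt3\,c/\sqrt{Q_J}$. □

Say that a phase *starts well* if $|M_e-\frac12|\le\frac1{2L}$ for all edges at its start. The next two lemmas are conditional on any history for which this holds.

**Lemma 3.7.** *If a phase starts well, then $P[A]\le C/\sqrt n$.*

**Proof.** Let $U$ be the number of public and private samples taken in one stage during one epoch. By (3), (5) and Lemmas 3.4 and 3.6, conditionally on the history before the epoch,

$$
\mathbb EU\le R+(1+O(1/L))\,4N^2c^2\sum_{j=0}^{J-1}(1-p_j^2)\le\big(2L+O(\sqrt L)\big)\frac N{\sqrt n}.
$$

The same lemmas give $\mathbb EU^6\le C(N/\sqrt n)^6$.

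By Burkholder's inequality [2], a sum of $B$ martingale differences with sixth moments at most $s^6$ has sixth moment $O(B^3s^6)$. So the total of $U$ over the phase exceeds the total of its conditional means by $BN/\sqrt n$ with probability at most $C/B^3\le Cn^{-3/2}$. Also $P[U>N/L^2]\le Cn^{-3}$.

Take a union bound over the $n$ stages and the $B\le C\sqrt n$ epochs. Outside an event of probability $C/\sqrt n$, every $U$ is at most $N/L^2$, and every stage takes at most

$$
H:=B\big(2L+O(\sqrt L)\big)\frac N{\sqrt n}\le(1-L^{-1/3})\big(1+O(L^{-1/2})\big)\frac{KN}L
$$

samples. A listed edge is among the $L^4$ least sampled in its stage, so it enters the epoch with at most $H/(K-L^4)$ samples from this phase. Thus no edge receives more than

$$
\frac H{K(1-1/L)}+\frac N{L^2}<N'-N
$$

samples during the epochs.

It remains to control the posterior means. Over its first $N'-N$ samples, $M_e$ is a martingale with total variance at most $1/(4LN)$. By Kolmogorov's inequality, it moves by more than $1/(2L)$ with probability at most $L/N$. The union over edges has probability at most $mL/N\le1/\sqrt n$. □

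**Lemma 3.8.** *For every dispatcher, a phase that starts well contributes expected departure regret at least*

$$
\big(1-O(L^{-1/3})\big)\frac{m\sqrt n}{8L}.
$$

**Proof.** Condition on the dispatcher's random seed. In the true process, $M_t(\mathcal P_t)$ is the conditional mean of $\mu(\mathcal P_t)$ given the router's history, and that history determines $D_t$. The expected regret of the phase is therefore at least

$$
\mathbb E\Big[\mathbb 1\{\neg A\}\sum_t\big(D_t-M_t(\mathcal P_t)\big)^2\Big]. \tag{6}
$$

By the coupling, we may evaluate (6) by running the dispatcher on the truncated process.

For a round $t$ in block $j$ of some epoch, put $d_t=(D_t-\widehat M_t(\mathcal P_t))/n$. Let $\bar\eta_t$ be the average of $\eta_{e,t}$ over the route. Then

$$
D_t-M_t(\mathcal P_t)=n(d_t-a_j-\bar\eta_t),\qquad\mathbb E\bar\eta_t^2\le4c^2/L.
$$

Let $d_t'$ be the projection of $d_t$ onto $[-c\exp(L),\,c\exp(L)]$. By Lemma 3.6, $|d_t'-a_j|$ is at most both $|d_t-a_j|$ and $2c\exp(L)$. Given the history before the epoch, $d_t'$ is $\mathcal F_j$-measurable. So (4) yields

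$$
\mathbb E(d_t'-a_j)^2\ge\mathbb E\big(a_j-\mathbb E[a_j\mid\mathcal F_j]\big)^2=p_j^2c^2.
$$

By Lemma 3.6, the average of $p_j^2$ over the $L^2$ blocks of an epoch is at least $1-2/L$. Averaging over all $BR$ rounds and using Lemma 3.7,

$$
\frac1{BR}\sum_t\mathbb E\big[\mathbb 1\{\neg A\}(d_t-a_j)^2\big]\ge c^2\Big(1-\frac2L-4\exp(2L)\,P[A]\Big)\ge c^2\Big(1-\frac3L\Big).
$$

By the triangle inequality for root mean squares, (6) is at least

$$
BR\,n^2c^2\Big(\sqrt{1-3/L}-2/\sqrt L\Big)^2.
$$

Finally, $BR=(1-O(L^{-1/3}))KN/(2L)$, $n^2c^2=n^{3/2}/(4N)$ and $m=nK$. □

**Theorem 3.9.** *For every $\delta>0$ there is an $n_0$ such that, whenever $n,K\ge n_0$,*

$$
\liminf_{T\to\infty}\frac{S^*_{G_{n,K}}(T)}{\ln T}\ge(1-\delta)\frac{m\sqrt n}8.
$$

**Proof.** First let $K=L^5$. At the start of any phase, $M_e$ has mean $1/2$ and variance at most $\operatorname{Var}\mu_e\le1/(4N_0)$. By Chebyshev's inequality, the phase starts well with probability at least $1-mL^2/N_0\ge1-1/L$.

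After $k$ phases every count is at most $N_0\exp(k/L)$. Each round samples an edge of the first stage, so these phases take at most $KN_0\exp(k/L)$ rounds. The router can therefore run $\lfloor L\ln(T/(KN_0))\rfloor$ phases by round $T$, and use a fixed route afterwards.

By Lemma 3.8, every dispatcher has prior-averaged regret at least

$$
\big(1-O(L^{-1/3})\big)\frac{m\sqrt n}8\big(\ln T-\ln(KN_0)-1\big).
$$

The worst case over the means is at least this average.

Now let $K\ge L^6$. The network contains $s=\lfloor K/L^5\rfloor$ edge-disjoint copies of $G_{n,L^5}$, which cover at least a fraction $1-1/L$ of its edges. Give the copies independent priors, and run the construction on each in turn for $\lfloor T/s\rfloor$ rounds. Data from earlier copies amount to a random seed for the dispatcher, so the bounds add. Taking $L$ large in terms of $\delta$ completes the proof. □

## 4. Discussion

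### 4.1. What the router needs to know

The router in Section 3.4 is not told the means and ignores the departure times. The bound holds even if the dispatcher knows its algorithm and the prior, as long as its private samples and random draws stay hidden.

These private inputs can be drawn in advance and then fixed by averaging. Hence every dispatcher also meets the lower bound against some deterministic router that depends only on the observed travel times. We leave open the rate when the router is both known to the dispatcher and has no private data. That case is related to the information symmetry studied by Elder [5].

A party that controls both decisions has another option. It can withhold every second sample of each edge from routing, and use only those samples for departure times. The proof of Proposition 3.3(a) then gives $S(T)=O(m\ln T+mn)$. The factor $\sqrt n$ is the price of being unable to restrict what the router sees.

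### 4.2. Extension to linear queries

The upper bound does not depend on the graph structure. Suppose i.i.d. vectors in $[0,1]^d$ arrive one per round, with independent coordinates of variance at most $\sigma^2$ and mean vector $\mu$. Before each arrival, an analyst who has seen all the data picks a unit vector $v_t$ and asks for $\langle v_t,\mu\rangle$.

Run Algorithm 1 with $m=n=d$, updating every coordinate in every round. Put $q=\sqrt d\,v_t$, $D_t=\langle q,\widehat\mu\rangle$ and $\ell_t=\langle q,X_t\rangle-D_t$, and multiply the lateness term of coordinate $e$ by $q_e$. All weights are equal, so (2) holds with $u_e=q_e/\sqrt{w_e}$. The answers $D_t/\sqrt d$ then have total mean squared error at most

$$
\frac{1+\sqrt d}2\,\sigma^2\ln\Big(1+\frac T{\sqrt d}\Big)+\frac98d.
$$

By comparison, when all variances equal $\sigma^2$, an analyst who points $v_t$ along the error of the sample mean makes that estimator pay at least $d\sigma^2\ln T$.
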